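# How bad can the split be? Worst-case one-shot distributed regression in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Dobriban and Sheng found the limiting risk of one-shot distributed ridge regression when samples are assigned to $k$ machines independently of their values. This risk rises with $k$ to a finite "infinite-worker limit". We ask what can be guaranteed when the pooled sample is i.i.d. but the assignment is arbitrary. We work in the isotropic Gaussian linear model with $p/n\to\gamma$ and signal strength $\alpha^2$, and we optimize over all one-shot protocols that send $o(p^2)$ bits.

**The infinite-worker limit is a minimax value:** It is the exact optimal worst-case risk once $k$ passes a finite threshold, which can be as low as two. The optimal estimator is scaled marginal regression.

**A logarithmic transition:** As $\gamma\to0$, centralized efficiency is attainable for every split if $k\log k\ll\log(1/\gamma)$. If $k\log k\gg\log(1/\gamma)$, every protocol loses a factor $1+\alpha^2$. Random splits cause no loss until $k$ is of order $1/\gamma$.

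## 1 Introduction

Distributed datasets are seldom divided at random. A patient's record stays at the hospital that treated her, and the choice of hospital may be related to her outcome. The pooled records can be a representative sample even though no single hospital's records are.

A centralized estimator does not notice how the records are divided. A distributed one usually does. Dobriban and Sheng (2020) analyze WONDER, which fits ridge regression on each machine and reports an optimally weighted sum. They obtain its exact high-dimensional risk, and show that it retains some efficiency with infinitely many machines. Their analysis takes the split to be independent of the data.

We keep the pooled sample i.i.d. and remove that assumption. This raises two questions:

1. What risk can a one-shot method guarantee over all splits?
2. How many machines can be used before the split starts to matter?

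Our findings are as follows.

1. **Finitely many machines can be as bad as infinitely many.** The infinite-worker limit is the exact minimax risk at finite $k$, even if the machines and the server may compute anything they like.
2. **Local fitting does not survive a bad split.** On a least favorable split, the squared distance between an estimator and scaled marginal regression is added to its loss in full.
3. **The tolerable number of machines is logarithmic.** For small $\gamma$, the transition occurs at $k$ of order $\log(1/\gamma)/\log\log(1/\gamma)$. Below it, a protocol based on lists of candidate coefficients is fully efficient.

Section 2 sets up the problem. Sections 3 and 4 state the main results, and Section 5 describes the least favorable splits. Section 6 discusses scope. All proofs are in the Appendix.

### 1.1 Related work

The closest work is Dobriban and Sheng (2020). Exact risks have since been derived for split and bagged estimators (Patil et al., 2023; Koriyama et al., 2024), for clients with different coefficients (Cheng et al., 2021), and under covariate shift (Ramchandran and Mukherjee, 2026). Lecoiu et al. (2026) optimize over local spectral shrinkage rules, and recover WONDER for isotropic features. These works treat specified families of estimators, with local samples that are not selected by looking at the pooled data. We optimize over all protocols and take the worst case over all selections.

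Communication lower bounds are known for independent local samples (Duchi et al., 2014; Braverman et al., 2016) and for worst-case inputs (Arjevani and Shamir, 2015; Vempala et al., 2020). They determine orders of magnitude. In our problem the whole effect is a constant factor in the risk. Chakrabarti et al. (2008) study the reverse of our setting, with worst-case inputs and random splits. Label-sorted splits are a common empirical test in federated learning (McMahan et al., 2017). We know of no earlier exact minimax result for random data under worst-case splits.

We borrow several tools.

- Quiet planting comes from random constraint satisfaction (Achlioptas and Coja-Oghlan, 2008; Krzakala and Zdeborová, 2009).
- Our second moment calculations follow those for spiked models (Banks et al., 2018; Perry et al., 2018).
- The convexity argument in Section A.4 is Talagrand's; see Carmona and Hu (2002).
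- The protocol in Section 4 uses list decoding (Karmalkar et al., 2019), with a packing argument in the spirit of Diakonikolas et al. (2021).

## 2 Worst-case risk

Let $y=X\beta+\varepsilon$, where $X\in\mathbb R^{n\times p}$ and $\varepsilon\in\mathbb R^n$ have independent standard normal entries. The signal strength $\|\beta\|=\alpha>0$ is known. We let $p/n\to\gamma\in(0,\infty)$ with $k$ fixed, and write
$$\tau=\frac{\alpha^2}{1+\alpha^2}.$$

A *split* is any map $\pi$ from the $n$ samples to the $k$ machines. In a *one-shot protocol*, each machine sends $B_p$ bits computed from its samples, and the server computes an estimate $\hat\beta_\pi$ from the messages. Everyone may know $\pi$ and share a random seed. We fix any budget with
$$p\log p\ll B_p\ll p^2.$$
The optimal worst-case risk is
$$\mathcal R_p(k)=\inf_{\text{protocols}}\ \sup_{\|\beta\|=\alpha}\ \mathbb E\max_\pi\|\hat\beta_\pi-\beta\|^2 .$$

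We compare it with three known quantities. Let $\phi(\gamma)$ be the positive solution of
$$\frac1\phi=\frac1{\alpha^2}+\frac1{\gamma(1+\phi)}.$$
The limiting centralized minimax risk is $\mathcal M_1=\phi(\gamma)$ (Dicker, 2016). For a fixed equal split, Dobriban and Sheng (2020) show that optimally tuned WONDER has limiting risk $\mathcal M_k$, where
$$\frac1{\mathcal M_k}=\frac{k}{\phi(k\gamma)}-\frac{k-1}{\alpha^2},\qquad \mathcal M_k\uparrow\mathcal M_\infty=\frac{\alpha^2\gamma}{\tau+\gamma}.$$

The value $\mathcal M_\infty$ is also the limiting risk of *scaled marginal regression*,
$$\hat\beta_\infty=\frac{\tau}{\tau+\gamma}\cdot\frac{X^\top y}{n}.$$
Indeed, $X^\top y/n$ is unbiased, and its total variance tends to $\gamma(1+\alpha^2)$. This estimator is a sum over samples, so it does not depend on the split. Sending the local sums with $O(\log p)$ bits per coordinate gives
$$\mathcal M_1\le\liminf_p\mathcal R_p(k)\le\limsup_p\mathcal R_p(k)\le\mathcal M_\infty. \tag{1}$$

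### 2.1 Questions about the criterion

**What may the split depend on?** It may depend on the features, the outcomes and the noise. Dependence on the noise describes sites that differ in unrecorded causes of the outcome. No sample is changed or removed.

**Why subquadratic communication?** With $O(p^2\log p)$ bits, the machines can send their Gram matrices and recover the centralized estimator.

**Could a split based only on the features do the damage?** It could not, at least for equal sample sizes.

**Proposition 1 (Splits based on the features).** *Let $\beta$ be uniform on the sphere of radius $\alpha$. If the split has equal sizes and is any function of $X$, the risk of optimally tuned WONDER still converges to $\mathcal M_k$.*

The proof is in Section A.1.

## 3 The infinite-worker limit is minimax

Our first main result says that the last inequality in (1) becomes an equality at finite $k$.

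**Theorem 2 (Exact worst-case risk).** *There is a finite function $C(\alpha)$, tending to zero as $\alpha\to0$, such that the following hold whenever $k\ge\max\{2,\,C(\alpha)\gamma^{-1/3}\}$.*

1. ***Minimax value:*** *$\mathcal R_p(k)\to\mathcal M_\infty$.*

2. ***A least favorable split:*** *Let $\beta$ be uniform on the sphere of radius $\alpha$. There is a random split, chosen without reference to the protocol, on which every protocol satisfies*
$$\|\hat\beta-\beta\|^2\ge(1-o_P(1))\left(\mathcal M_\infty+\|\hat\beta-\hat\beta_\infty\|^2\right).$$
*For even $k$, this split gives each machine $(1+o_P(1))n/k$ samples.*

The proof is in Section A.4.

Two machines suffice if the signal is weak enough or the aspect ratio is large enough. For small $\gamma$, the theorem also covers cases where each machine has far more samples than features. On a random split, local fitting is nearly fully efficient in those cases. The second part shows that on the least favorable split, any nonvanishing departure from $\hat\beta_\infty$ increases the loss.

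## 4 How many machines can be tolerated?

We now let $\gamma\to0$, after $p\to\infty$. Then $\mathcal M_1\sim\gamma$ and $\mathcal M_\infty\sim(1+\alpha^2)\gamma$. On a random split, WONDER has risk $\mathcal M_k\sim\gamma$ whenever $k\gamma\to0$. The worst-case threshold is much smaller.

**Theorem 3 (Transition in the number of machines).** *Fix $\alpha$, and let $k=k(\gamma)\ge2$. Let $\mathcal R$ denote either $\liminf_p\mathcal R_p(k)$ or $\limsup_p\mathcal R_p(k)$. As $\gamma\to0$:*

1. ***Full efficiency:*** *If $k\log k/\log(1/\gamma)\to0$, then $\mathcal R/\mathcal M_1\to1$.*

2. ***Full loss:*** *If $k\log k/\log(1/\gamma)\to\infty$, then $\mathcal R/\mathcal M_1\to1+\alpha^2$.*

The two parts are proved in Sections A.6 and A.5, respectively.

### 4.1 A protocol that is efficient for every split

The server could correct marginal regression by one gradient step if it could apply each local Gram matrix to a rough estimate of $\beta$. A machine with a selected sample cannot reliably identify such an estimate. It can, however, produce a short list that contains one.

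Write $X_{(i)},y_{(i)}$ for the $n_i$ samples on machine $i$, and put $E_i=X_{(i)}^\top X_{(i)}-n_iI$.

**Algorithm 1 (List-corrected marginal regression).**

1. Machine $i$ computes a list of plausible coefficient vectors, as specified in Section A.6.
2. It forms the span $\mathcal V_i$ of this list and the $2\lceil4n/p\rceil$ eigenvectors of $E_i$ with the largest absolute eigenvalues.
3. It sends $X_{(i)}^\top y_{(i)}$, an orthonormal basis of $\mathcal V_i$, and the image of that basis under $E_i$.
4. The server forms $\bar\beta=X^\top y/n$ and
$$\hat\beta=\bar\beta-\frac1n\sum_iE_iP_{\mathcal V_i}\bar\beta,$$
and projects $\hat\beta$ onto the ball of radius $\alpha$.

The number of vectors sent does not grow with $p$. The lists have squared accuracy of order $\log k/\log(1/\gamma)$. A bad split can align the $k$ remaining errors, which costs a further factor of $k$. This is the source of the threshold.

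## 5 Constructing least favorable splits

Let $\beta=\alpha b$, with $b$ uniform on the unit sphere. Given $(b,y)$, the rows of $X$ are independent Gaussians with means $\alpha y_jb/(1+\alpha^2)$ and covariance $I-\tau bb^\top$. We may therefore write
$$X=y\nu^\top+\Big(I-\frac{yy^\top}{\|y\|^2}\Big)W,\qquad \nu=\frac{X^\top y}{\|y\|^2}, \tag{2}$$
where, given $(b,y,\nu)$, the rows $W_j$ are i.i.d. $N(0,I-\tau bb^\top)$.

Put $v=\nu/\|\nu\|$, and write $b=cv+se$, with $e$ a unit vector orthogonal to $v$ and $s\ge0$. The law of large numbers gives
$$c\to\sqrt{\frac\tau{\tau+\gamma}},\qquad \|\nu\|^2\to\frac{\tau+\gamma}{1+\alpha^2},\qquad \hat\beta_\infty-\alpha cv\to0,\qquad \alpha^2s^2\to\mathcal M_\infty \tag{3}$$
in probability. To improve on $\mathcal M_\infty$, the server must find a vector correlated with $e$.

We condition throughout on $(y,c,\|\nu\|)$, which is independent of $(v,e)$. We may restrict to sequences for which (3) holds, and for which the empirical means of $y_j^2$, $y_j^4$ and $\exp\{y_j^2/(4+4\alpha^2)\}$ converge to their Gaussian values.

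### 5.1 Planted models

Fix an integer $K\ge1$ and a number $t>0$. A *planted model* $Q$ is generated as follows.

Draw uniformly random orthonormal vectors $\xi_1,\dots,\xi_K$ orthogonal to $v$ and $e$, and put $\xi_{-i}=-\xi_i$. Then draw the pairs $(W_j,\pi_j)$ independently, with machine labels $\pi_j\in\{0,\pm1,\dots,\pm K\}$. Define $X$ by (2).

Let $(u,w,z)\in\mathbb R^{2+K}$ be the coordinates of $W_j$ along $(v,e,\xi_1,\dots,\xi_K)$. The law of $(u,w,z,\pi_j)$ depends only on $(y_j,c,\|\nu\|)$. The remaining coordinates are independent standard normals. We require four conditions.

- **(P1)** The pair $(u,w)$ has its true law. Also $\mathbb Ez=0$ and $\mathbb E\|z\|^2\le C(1+y_j^2)$.

- **(P2)** Given $\pi_j=i\ne0$,
$$W_j+y_j\nu\sim N\big(y_j\mu_i,\ I+a\mu_i\mu_i^\top+U_i\Delta U_i^\top\big),$$
where
$$\mu_i=\|\nu\|(v+t\xi_i),\qquad U_i=\Big[e,\ \frac{\xi_i-tv}{\sqrt{1+t^2}}\Big].$$
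The scalar $a$ and the $2\times2$ matrix $\Delta$ depend only on $(c,\|\nu\|)$.

- **(P3)** The eigenvalues of $I+\Delta$ lie in a fixed interval $[1/\Gamma,\Gamma]$, and $\|\Delta\|^2\le\delta(\Gamma)K\gamma/2$, with $\delta(\Gamma)>0$ from Lemma 5. With probability tending to one, $n_i\le n/K$ and $\|y_{(i)}\|^2\ge n/C$ for all $i\ne0$.

- **(P4)** Let $Q_j$ be the law of $W_j$ given $\pi_j=0$ and the directions. There are laws $R_j$, which may depend on $v,\xi$ but not on $e$, such that
$$\sum_{j:\pi_j=0}\log\frac{dQ_j}{dR_j}(W_j)\le\eta p+o_P(p).$$

Machine $i\ne0$ can see the direction $\mu_i$. Its information about $e$ lies in a covariance spike orthogonal to $\mu_i$, and that spike is too weak to locate. Machine $0$ holds leftover samples.

**Proposition 4 (Lower bound in a planted model).** *Under (P1)–(P4), every protocol satisfies*
$$\|\hat\beta-\beta\|^2\ge\big(1-\sqrt{2\eta}-o_P(1)\big)\left(\mathcal M_\infty+\|\hat\beta-\hat\beta_\infty\|^2\right).$$

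The proof is in Section A.3.

### 5.2 From planted models to splits

Let $Z$ be the density of the planted law of $(b,\nu,W)$ with respect to its true law. Generate these variables from the true model, and then draw $\pi$ from its conditional law under $Q$. This is a randomized split of the true data. Its joint law $P$ with the data satisfies
$$P(E)\le\frac{Q(E)}{\epsilon}+P(Z<\epsilon) \tag{4}$$
for every event $E$ and every $\epsilon>0$.

The maximum over splits dominates this split, and the supremum over $\beta$ dominates the average. It is therefore enough to find planted models for which $Z$ is rarely small.

## 6 Implications and limitations

The benefit of local fitting depends on how the data were divided, and representativeness of the pooled sample does not guarantee it. With no information about the split, a one-shot method is limited by the infinite-worker risk, even for a modest number of machines.

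Our results assume isotropic Gaussian features and known signal and noise levels. The least favorable splits use $\beta$, or equivalently the noise. We do not determine the value when splits may depend only on $(X,y)$. We also leave open the window $k\log k\asymp\log(1/\gamma)$. Algorithm 1 finds its lists by exhaustive search, and we make no claim of computational efficiency.

## Appendix

For matrices, $\|\cdot\|$ is the operator norm. We use two elementary facts.

First, if $\mathrm{KL}(Q\|R)=D$, then $\mathbb E_Q(\log dQ/dR)_+\le D+1$.

Second, let $U,U'$ be independent uniform $d\times r$ orthonormal frames, with $r$ fixed and $d$ large. Then
$$\mathbb E\exp\big(d\|U^\top U'\|_F^2/4\big)\le3^{r^2/2}. \tag{5}$$
To see this, let $U$ be the polar factor of a standard Gaussian matrix $G$. Then $\mathbb E[G\mid U]=a_dU$, with $a_d^2/d\to1$. Apply Jensen's inequality to $\exp(\|G^\top U'\|_F^2/3)$.

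### A.1 Proof of Proposition 1

Let $A_i=X_{(i)}/\sqrt{n/k}$. Let $\lambda>0$ and $w_0$ be WONDER's penalty and weight, and put $R_i=(A_i^\top A_i+\lambda I)^{-1}$. The risk conditional on $X$ is
$$r(X,\pi)=\frac{\alpha^2}{p}\Big\|I-w_0\sum_i(I-\lambda R_i)\Big\|_F^2+\frac{kw_0^2}{n}\sum_i\|R_iA_i^\top\|_F^2.$$

Both $R_i$ and $R_iA_i^\top$ are Lipschitz functions of $A_i$ in Frobenius norm. So $\sqrt r$ is $C/p$-Lipschitz in $X$. Gaussian concentration and a union bound over at most $k^n$ splits give
$$\mathbb E\max_\pi\big|\sqrt r-\mathbb E\sqrt r\big|^2\le \frac{Cn\log k}{p^2}\to0.$$
The mean $\mathbb E\sqrt r$ is the same for every equal split. For a fixed equal split, $r\to\mathcal M_k$ (Dobriban and Sheng, 2020). ∎

### A.2 Short messages carry little information about a weak spike

**Lemma 5.** *For every $\Gamma>1$ there is $\delta(\Gamma)>0$ with the following property. Let $\Delta$ be a symmetric $2\times2$ matrix with $\Gamma^{-1}I\preceq I+\Delta\preceq\Gamma I$. Let $P_U$ be the law of an $m\times d$ matrix with i.i.d. $N(0,I+U\Delta U^\top)$ rows, and let $P_0$ be the standard Gaussian law. Suppose that $m=O(d)$ and $m\|\Delta\|^2\le\delta(\Gamma)d$. If $B=o(d^2)$, then uniformly over maps $F$ with at most $2^B$ values,*
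$$\mathbb E_U\,\mathrm{KL}\big(P_U\circ F^{-1}\,\|\,P_0\circ F^{-1}\big)=o(d),$$
*where $U$ is a uniform $d\times2$ frame.*

**Proof.** Let $G\sim P_U$, $L_U=dP_U/dP_0$ and $D=\mathrm{KL}(P_U\|P_0)$. Then $D\le C_\Gamma m\|\Delta\|^2$. We show that many posterior draws of $U$ are nearly orthogonal, so that one message cannot be informative about all of them.

*Step 1: Two posterior draws.* Put $T_U=\mathbf 1\{\log L_U\le D+\delta d\}$. By Chebyshev's inequality, $P_U(T_U=1)\to1$.

Let $O=U^\top U'$. If $\|O\|$ is below a small constant depending on $\Gamma$, Gaussian integration gives
$$\mathbb E_0L_UL_{U'}=\det(I-\Delta O\Delta O^\top)^{-m/2}\le\exp\big(m\|\Delta\|^2\|O\|_F^2\big).$$
For larger $\|O\|$, we use $\mathbb E_0L_UT_UL_{U'}\le e^{D+\delta d}$. If $\delta$ is small, both bounds are at most $\exp(d\|O\|_F^2/8)$.

Let $U_1,U_2,\dots$ be independent posterior draws given $G$, and put $\bar L=\mathbb E_UL_U$. By (5),
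$$\mathbb E\big[\mathbf 1\{\bar L\ge\epsilon\}\,T_{U_1}T_{U_2}\|U_1^\top U_2\|_F^2\big]\le\epsilon^{-1}\mathbb E\big[\|O\|_F^2e^{d\|O\|_F^2/8}\big]\le\frac{C}{\epsilon d}. \tag{6}$$
The event $\bar L<\epsilon$ has probability at most $\epsilon$.

*Step 2: Many posterior draws.* Choose $N\to\infty$ with $B/d\ll N\ll d$. Let $H=[U_1,\dots,U_N]$, and let $\tilde H=[\tilde U_1,\dots,\tilde U_N]$ be a nearest matrix with orthonormal columns. Obtain $H_T$ from $H$ by zeroing the blocks with $T_{U_l}=0$. Then
$$\|\tilde H-H\|_F\le\|H-H_T\|_F+\|H_T^\top H_T-I\|_F.$$
By (6), the right side is $o_P(\sqrt N)$. The left side is always $O(\sqrt N)$, so $\mathbb E\|\tilde H-H\|_F^2=o(N)$.

We also have $|\log L_U-\log L_{\tilde U}|\le C\|G\|^2\|U-\tilde U\|_F$ and $\mathbb E\|G\|^4=O(d^2)$. Therefore
$$\sum_l\mathbb E\log L_{\tilde U_l}(G)=N(D-o(d)).$$

*Step 3: Information.* The frames $\tilde U_l$ are mutually orthogonal. So $\prod_lL_{\tilde U_l}$ is a probability density with respect to $P_0$, determined by $H$. The marginal law of $G$ has divergence at most $D$ from $P_0$. The variational formula for divergence gives
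$$I(G;H)\ge N(D-o(d))-D.$$
On the other hand, the draws are conditionally independent given $G$, so
$$I(G;H)\le B+N\,I(G;U\mid F).$$
Hence $I(G;U\mid F)\ge D-o(d)$. Finally, the chain rule gives
$$\mathbb E_U\mathrm{KL}\big(P_U\circ F^{-1}\|P_0\circ F^{-1}\big)\le D-I(G;U\mid F)=o(d).\qquad∎$$

### A.3 Proof of Proposition 4

Let $\mathcal G$ consist of $v,\xi,\pi$ and the seed. Given $\mathcal G$, the vector $e$ is uniform on the unit sphere of a space of dimension $p-K-1$. Let $\mathcal F$ consist of $W_{(0)}$ and the vectors $W_{(i)}^\top y_{(i)}$ for $i\ne0$. We give both $\mathcal G$ and $\mathcal F$ to the server.

*Step 1: The remaining local data.* By (2), $X_{(0)}$ is a function of $(\mathcal G,\mathcal F)$. For $i\ne0$, the matrix $X_{(i)}$ is determined by two objects. The first is
$$\zeta_i=\nu+\frac{W_{(i)}^\top y_{(i)}}{\|y_{(i)}\|^2}-\frac{W^\top y}{\|y\|^2},$$
which is also a function of $(\mathcal G,\mathcal F)$. The second is the $(n_i-1)\times p$ matrix $\tilde W_i$ obtained by projecting the columns of $W_{(i)}$ onto $y_{(i)}^\perp$, in an orthonormal basis.

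Given $(\mathcal G,\mathcal F,e)$, the matrices $\tilde W_i$ are independent. Their rows are i.i.d. centered Gaussians with the covariance in (P2).

*Step 2: A small rotation.* The sum of the first two terms of $\zeta_i$ has mean $\mu_i$, which is orthogonal to $U_i$. The third term has mean zero by (P1). Thus $U_i^\top\zeta_i=O_P(p^{-1/2})$.

The component of $\zeta_i$ orthogonal to $v,e,\xi$ is an isotropic Gaussian with coordinate variance $\|y_{(i)}\|^{-2}-\|y\|^{-2}\asymp1/p$. Its norm is therefore bounded away from zero in probability.

Let $U_i'$ be the polar factor of the projection of $U_i$ onto $\{\mu_i,\zeta_i\}^\perp$. Then $\|U_i'-U_i\|=O_P(p^{-1/2})$. Define $Q'$ by replacing $U_i$ with $U_i'$ in the conditional law of each $\tilde W_i$. The conditional divergence of $Q$ from $Q'$ is $O_P(1)$. Hence events with vanishing $Q'$-probability also have vanishing $Q$-probability, and we may work under $Q'$.

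*Step 3: The messages.* By rotational invariance, $U_i'$ is a uniform frame in $\{\mu_i,\zeta_i\}^\perp$, given $\mu_i,\zeta_i,\pi$ and the seed. Under this conditioning, message $i$ is a function of $\tilde W_i$. The two columns of $\tilde W_i$ along $\operatorname{span}(\mu_i,\zeta_i)$ are independent of $U_i'$ and of the other columns.

Condition on those two columns too, and apply Lemma 5 with $d=p-2$. It shows that message $i$ has expected divergence $o(p)$ from the law it would have if $\Delta$ were zero.

Now define a reference law for $\mathcal F$ and the messages, given $\mathcal G$. Use $R_j$ for the rows on machine $0$, and set $\Delta=0$ on the other machines. This law does not depend on $e$. The log likelihood ratio of $Q'$ to it has three parts:

- The rows on machine $0$ contribute at most $\eta p+o_P(p)$.
- The vectors $W_{(i)}^\top y_{(i)}$ contribute $O_P(1)$.
- The messages contribute at most $o_P(p)$.

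Let $\psi$ be any unit vector computed by the server. Under the reference law,
$$P(|\psi^\top e|\ge r)\le2e^{-(p-K-1)r^2/2}.$$
Changing measure gives $|\psi^\top e|\le\sqrt{2\eta}+o_P(1)$ under $Q'$, and hence under $Q$.

*Step 4: The loss.* Write $\hat\beta-\alpha cv=r\psi$, with $r\ge0$. Then
$$\|\hat\beta-\beta\|^2=r^2+\alpha^2s^2-2r\alpha s\,\psi^\top e\ge(1-|\psi^\top e|)(r^2+\alpha^2s^2).$$
The result follows from (3). ∎

### A.4 Proof of Theorem 2

*Step 1: The planted model.* Take
$$K=\lfloor k/2\rfloor,\qquad t^2=\frac{\sqrt\tau}{4(1+\alpha^2)}\min(\gamma^{1/3},\gamma^{-1}),\qquad A=1+\alpha^2c^2.$$
Since $t^2\le1/(4A)$, the equation
$$L=A+t^2L(L-1)$$
has a root $L\in[A,2A-1]$. Set
$$\kappa_1=-(L-1)t,\qquad \kappa_2=\frac{\alpha^2cs}{Lt}.$$

Let $\pi_j$ be uniform on $\{\pm1,\dots,\pm K\}$. Independently draw a row from the true law of $W_j$, and add $\varphi_j\xi_{\pi_j}$ to it, where
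$$\varphi_j=t\|\nu\|y_j+\kappa_1u_j+\kappa_2w_j.$$
Then (P1) holds, and (P4) holds with $\eta=0$.

On machine $i$, put $z'=\xi_i^\top W_j-t\|\nu\|y_j$. The density of $(u,w,z')$ is proportional to
$$\exp\Big\{-\tfrac12\big[u^2+w^2+\alpha^2(cu+sw)^2+(z'-\kappa_1u-\kappa_2w)^2\big]\Big\}.$$
Its precision matrix sends $(1,0,t)$ to
$$\big(A-\kappa_1Lt,\ \alpha^2cs-\kappa_2Lt,\ Lt\big)=L\,(1,0,t).$$
This proves (P2).

To find $\Delta$, note that $\operatorname{Cov}(w,u)=-\tau cs$ and $\operatorname{Cov}(w,u+tz')=0$. The covariance of $(u,w,z')$ has determinant $1-\tau$. Consequently,
$$\Delta_{11}=-\tau s^2,\qquad \Delta_{12}=\frac{\tau cs\sqrt{1+t^2}}t,\qquad \Delta_{22}=\frac LA-1+\frac{\Delta_{12}^2}{(1-\tau)A}.$$

Let $\varrho=\min(\gamma^{1/3},1)$ and $V=t^2(\tau+\gamma)+\kappa_1^2+\kappa_2^2$. At the limiting values in (3),
$$t^2(1+\gamma)\le\sqrt\tau\varrho,\qquad \tau s^2\le\tau^{2/3}\varrho,\qquad (\tau cs/t)^2\le4(1+\alpha^2)\sqrt\tau\varrho^2,$$
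and $0\le L/A-1\le4\alpha^2t^2$. It follows that
$$V+\|\Delta\|\le C_\alpha\tau^{1/4}\varrho,$$
where $C_\alpha$ is bounded when $\alpha$ is bounded. Also $\det(I+\Delta)=(1-\tau)L\ge1-\tau$, so $\Gamma$ can be chosen with the same property.

Now $\varrho^2/\gamma\le\gamma^{-1/3}$ and $K\ge k/3$. Thus a condition $k\ge C'_\alpha\sqrt\tau\,\gamma^{-1/3}$ ensures both (P3) and
$$40V^2\le K\gamma. \tag{7}$$
We take $C(\alpha)=C_\alpha'\sqrt\tau$.

*Step 2: A second moment bound.* Condition on $v,e$ and all $(u_j,w_j)$. Under the true law, the remaining coordinates of $W$ form a standard Gaussian $n\times d$ matrix $G$, where $d=p-2$. Let $S$ have rows $\varphi_j\xi_{\pi_j}$. Then
$$Z(G)=\mathbb E_{\pi,\xi}\exp\big(\langle G,S\rangle-\|S\|_F^2/2\big).$$

Call $\pi$ *good* if $\sum_{j:|\pi_j|=i}\varphi_j^4\le4V^2n/K$ for every $i$. By the law of large numbers, $\pi$ is good with probability tending to one. We may thus assume that its conditional probability of being good is at least $1/2$. Let $Z_0\le Z$ be the expectation above restricted to good $\pi$, so that $\mathbb EZ_0\ge1/2$.

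Take an independent copy $(\pi',\xi',S')$, and put $O_{il}=\xi_i^\top\xi_l'$ for $1\le i,l\le K$. For good $\pi$, the inequality $\cosh x\le e^{x^2/2}$ gives
$$\mathbb E_{\pi'}e^{2\langle S,S'\rangle}=\prod_j\frac1K\sum_l\cosh\big(2\varphi_j^2O_{|\pi_j|,l}\big)\le\exp\Big(\frac{8V^2n}{K}\|O\|_F^2\Big).$$
By (5) and (7),
$$\mathbb E\big[Z_0^2+\|\nabla Z_0\|_F^2\big]=\mathbb E\big[\mathbf 1\{\pi,\pi'\text{ good}\}(1+\langle S,S'\rangle)e^{\langle S,S'\rangle}\big]\le3^{K^2/2}.$$

*Step 3: The lower tail of $Z$.* By the Paley–Zygmund and Markov inequalities, there is a constant $C$ such that the set
$$\mathcal A=\{Z_0\ge1/4,\ \|\nabla\log Z_0\|_F\le C\}$$
has probability at least $1/C$. The function $\log Z_0$ is convex, so
$$\log Z(G)\ge-\log4-C\operatorname{dist}(G,\mathcal A).$$
Gaussian concentration gives $\operatorname{dist}(G,\mathcal A)=O_P(1)$. Hence $1/Z=O_P(1)$.

By (4), the conclusion of Proposition 4 with $\eta=0$ holds for a split of the true data. The statement about sample sizes transfers in the same way. This proves the second part. The first part follows by taking expectations and using (1). ∎

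### A.5 Proof of Theorem 3: the lower bound

The mixture in Section A.4 needs polynomially many machines to resemble a Gaussian. Here we select some of the samples for the machines $\pm i$, and let machine $0$ absorb the discrepancy.

Fix a small $\omega>0$. Take
$$K=\min\big\{\lfloor(k-1)/2\rfloor,\lfloor\log(1/\gamma)\rfloor\big\},\qquad t^2=\frac{C_1}K,\qquad \chi=\frac{\tau cs}t,$$
where $C_1$ is a large constant depending on $\alpha$. Then $K\log K/\log(1/\gamma)\to\infty$ and $s^2\asymp\gamma$.

Throughout, $\gamma$ is sufficiently small given $\omega$, and constants depend only on $\alpha$. The norms $\|\cdot\|_r$ refer to the true density $f_*$ of $(u,w,z)$, with a scalar $y$ drawn uniformly from $y_1,\dots,y_n$. We write $\mathbb E_z$ for averaging over $z$ alone.

*Step 1: The machines $\pm i$.* For scalar $z$, put
$$z'=z-t\|\nu\|y,\qquad u'=u+tz',\qquad h=z'-tu,\qquad q=\alpha^2c^2+2\omega,$$
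and define
$$\log\rho(z)=\tfrac12\big[z^2-z'^2+\alpha^2(cu+sw)^2-qu'^2\big]+\chi wh-2\chi^2w^2-\omega(1+y^2).$$
Give machine $\pm i$ the sub-probability density $f_*\rho(\pm z_i)/(2K)$.

Under its normalization, $(u,w,z')$ is centered Gaussian and $u'$ is independent of $(w,h)$. The precision matrix of $(w,h/\sqrt{1+t^2})$ is $I+O(\chi)$. So (P2) holds, and
$$\|\Delta\|^2\le C\chi^2\le CK\gamma/C_1,$$
with $C$ independent of $C_1$. For large $C_1$, this gives the spectral conditions in (P3).

Expand $\log\rho(z)=-a_0+a_1z-qt^2z^2/2$. Using $s=O(\chi t)$, we find
$$a_0=\omega(1+y^2+u^2)+2\chi^2w^2+O(t)(y^2+u^2+\chi^2w^2),$$
$$a_1=t(\|\nu\|y-qu)+\chi w+O(t^3)y.$$
In particular,
$$a_0-\tfrac12a_1^2\ge\omega+\tfrac\omega2(y^2+u^2). \tag{8}$$

Let
$$\Lambda=\frac1{2K}\sum_{i=1}^K\big[\rho(z_i)+\rho(-z_i)\big].$$
By (8), $\mathbb E_z\Lambda\le e^{-\omega}\le1-\omega/2$. Each machine $\pm i$ thus receives a sample with probability at most $1/(2K)$, and with probability bounded below for bounded $y$. This gives the size conditions in (P3).

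*Step 2: Machine $0$.* Give it the density $f_*g$, where
$$g_1=\max(1-\Lambda,\omega/4),\qquad \lambda=\frac{1-\mathbb E_z\Lambda}{\mathbb E_zg_1}\in[\omega/2,1],\qquad g=\lambda g_1.$$
The pooled density is then $f_*(1+D)$, with $D=\Lambda+g-1$. The function $D$ is even in $z$, and $\mathbb E_zD=0$. Thus we have a probability model, and (P1) holds.

We claim that $D$ is negligible. Suppose that $|w|\le t/\chi$. Since $\sum_i(\cosh(a_1z_i)-1)\le\cosh(a_1\|z\|)$, inequality (8) gives
$$\Lambda\le e^{-a_0}\big(1+K^{-1}e^{|a_1|\|z\|}\big)\le1-\frac\omega2+\frac1K\exp\Big(\frac{Ct^2\|z\|^2}\omega\Big).$$
If also $\|z\|^2\le\omega K\log K/C'$, the last term is at most $K^{-1/2}$, and then $g_1=1-\Lambda$.

These two conditions fail with probability at most
$$2e^{-1/(CK^2\gamma)}+e^{-\omega K\log K/C},$$
which is smaller than every fixed power of $\gamma$. This is where the assumption on $k\log k$ is used.

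Put $\mathcal E=g_1-(1-\Lambda)$. Then $0\le\mathcal E\le\Lambda$ and $\|\Lambda\|_8\le C$, so $\|\mathcal E\|_4\le\gamma^2$. Since $1-\lambda\le4\,\mathbb E_z\mathcal E/\omega$ and $D=\mathcal E-(1-\lambda)g_1$, we obtain
$$\|D\|_2\le\gamma,\qquad \|1-\lambda\|_4\le\gamma. \tag{9}$$

*Step 3: Machine $0$ knows little about $e$.* Let $\rho_0,\Lambda_0,g_0$ be the values of $\rho,\Lambda,g_1$ at $w=0$. Put $F=e^{-\omega(1+y^2+u^2)}$.

The function $\log(\rho/F)$ is a quadratic form with coefficients $O(t)$. So the following Taylor expansions hold in every fixed $L^r$:
$$\rho-\rho_0=\rho_0\,w(\chi h+\alpha^2csu)+O(\chi^2),\qquad \rho_0=F\big[1+t(\|\nu\|y-qu)z\big]+O(t^2).$$
The even part of $\rho-\rho_0$ in $z$ is therefore
$$csFw\Big[\tau(\|\nu\|y-qu)(z^2-1)+\big(\alpha^2-\tau(1+q)\big)u\Big]+O(st+\chi^2).$$

Our choice of $\chi$ makes the second coefficient small:
$$\alpha^2-\tau(1+q)=\tau\alpha^2s^2-2\tau\omega.$$
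Averaging the first term over the independent $z_i$ gains a factor $K^{-1/2}$. Hence
$$\|\Lambda-\Lambda_0\|_4\le Cs(K^{-1/2}+s^2+\omega+t)+C\chi^2\le Cs\omega.$$
Together with (9), this gives $\|g-g_0\|_4\le Cs\omega$. We also have $g_0\ge\omega/4$ and
$$\|g_0\|_2\le\omega/4+\|1-F\|_2+Ct\le C\omega.$$

Let $J=\exp(-\alpha^2csuw-\alpha^2s^2w^2/2)$. As a density for the whole row, $f_*g_0/J$ does not depend on the direction $e$. Let $R_j$ be its normalization at $y=y_j$.

For finite densities $f,f'$, the mass of $f$ times the divergence between their normalizations is at most $\int(f-f')^2/f'$. So the sum in (P4) has mean at most
$$n\,\mathbb E\frac{J(g-g_0/J)^2}{g_0}\le\frac{8n}\omega\,\mathbb E\big[J(g-g_0)^2\big]+2n\,\mathbb E\big[J(1-1/J)^2g_0\big]\le Cns^2\omega\le C\omega p.$$
Its terms are independent with bounded second moments. Thus (P4) holds with $\eta=C\omega$.

*Step 4: Transfer to the true data.* Condition on $v,e$ and all $(u_j,w_j)$. Let $D_j(z)$ be $D$ evaluated at $(y_j,u_j,w_j)$. With $\Xi=[\xi_1,\dots,\xi_K]$,
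$$Z=\mathbb E_\Xi\prod_j\big(1+D_j(\Xi^\top W_j)\big).$$

For two frames with $O=\Xi^\top\Xi'$, the corresponding Gaussian vectors $z,z'$ have cross-covariance $O$. The function $D_j$ has no Hermite components of degree zero or one, so
$$|\mathbb E\,D_j(z)D_j(z')|\le\|O\|^2\,\mathbb E_zD_j^2.$$

By (9) and Markov's inequality, $\sum_j\mathbb E_zD_j^2\le\sqrt\gamma\,(p-2)$ with probability at least $1-3\sqrt\gamma$. On that event, (5) and Jensen's inequality give
$$\mathbb EZ^2\le\mathbb E\exp\big(\sqrt\gamma\,(p-2)\|O\|_F^2\big)\le3^{2\sqrt\gamma K^2}.$$
The right side tends to one as $\gamma\to0$. Since $\mathbb EZ=1$, we get $\limsup_pP(Z<1/2)\to0$.

Proposition 4 and (4) now yield
$$\liminf_{\gamma\to0}\frac{\mathcal R}{\mathcal M_\infty}\ge1-C\sqrt\omega.$$
Let $\omega\to0$. The result follows from (1) and $\mathcal M_\infty/\mathcal M_1\to1+\alpha^2$. ∎

### A.6 Proof of Theorem 3: the upper bound

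Fix a small $\omega>0$, and put
$$f=\frac\omega{k^2},\qquad N=\lceil\gamma^{-1/4}\rceil,\qquad r^2=C_2\frac{\log(8/f)}{\log N},$$
where $C_2$ is a large constant depending on $\alpha$. The hypothesis gives $kr^2\to0$ as $\gamma\to0$.

*Step 1: Plausible vectors.* For $\beta',\beta_1,\dots,\beta_N$ on the sphere of radius $\alpha$, define
$$A(\beta';\beta_1,\dots,\beta_N)=\Big\{(x,y):|y-x^\top\beta'|\ge\max_l|y-x^\top\beta_l|\Big\}.$$
Let $P_{\beta'}$ be the law of one sample with coefficient $\beta'$. Call $\beta'$ *plausible* for machine $i$ if, for every choice of $\beta_1,\dots,\beta_N$,
$$\frac1n\#\{j:\pi_j=i,\ (x_j,y_j)\in A\}\le P_{\beta'}(A)+\frac f{2N}.$$

Each set $A$ is a fixed Boolean combination of $O(N)$ halfspaces, so this class has VC dimension $O(pN\log N)$. By the VC inequality, with probability tending to one, the pooled empirical law is uniformly within $C\sqrt{\gamma N\log N}$ of $P_\beta$ on the class. This is less than $f/(2N)$ for small $\gamma$. On that event, the true $\beta$ is plausible for every machine under every split.

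*Step 2: Short lists.* Suppose that $n_i\ge fn$, and that $\beta_1,\dots,\beta_N$ are plausible with pairwise distances at least $r$. The sets $A_l=A(\beta_l;\beta_1,\dots,\beta_N)$ cover the sample space. Summing the plausibility inequalities gives
$$\frac f2\le\sum_lP_{\beta_l}(A_l)=\mathbb E_x\int\min_l\frac{e^{-(y-x^\top\beta_l)^2/2}}{\sqrt{2\pi}}\,dy\le\mathbb E_xe^{-T(x)^2/8},$$
where $T(x)=\max_lx^\top\beta_l-\min_lx^\top\beta_l$.

Sudakov's inequality gives $\mathbb ET\ge r\sqrt{\log N}/C$. The function $T$ is $2\alpha$-Lipschitz. By Gaussian concentration, the right side above is at most
$$2\exp\Big(-\frac{(\mathbb ET)^2}{32(1+\alpha^2)}\Big)<\frac f2,$$
which is a contradiction.

A machine with $n_i\ge fn$ takes as its list a maximal $r$-separated set of plausible vectors. This list has fewer than $N$ members, and one of them is within $r$ of $\beta$. The other machines use empty lists.

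*Step 3: Few outlying eigenvalues.* Let $l=\lceil4n/p\rceil$, and fix a set of $m$ rows of $X$. The sum of the $l$ largest singular values of this submatrix is $\sqrt l$-Lipschitz, with mean at most $l(\sqrt m+\sqrt p)$. So the $l$-th largest exceeds $\sqrt m+2\sqrt p$ with probability at most $e^{-2n}$.

For $m\ge4p$, the same argument bounds the $l$-th smallest singular value below by $\sqrt m-2\sqrt p$. For $m<4p$, the eigenvalues of the centered Gram matrix are at least $-4p$.

A union bound over the $2^n$ sets shows that, with probability tending to one, every split satisfies
$$\|E_i(I-P_{\mathcal V_i})\|\le C\sqrt{p\max(n_i,p)}\qquad\text{for all }i.$$

*Step 4: The error.* Before the final projection, Algorithm 1 has error
$$\hat\beta-\beta=\frac{X^\top\varepsilon}n-\Big(\frac{X^\top X}n-I\Big)(\bar\beta-\beta)+\frac1n\sum_iE_i(I-P_{\mathcal V_i})\bar\beta.$$
The first term has norm $\sqrt\gamma+o_P(1)$. With probability tending to one, $\|\bar\beta-\beta\|\le C\sqrt\gamma$, and the second term has norm at most $C\gamma$.

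In the last term, we use $\sum_i\sqrt{n_i}\le\sqrt{kn}$. The machines with $n_i\ge fn$ contribute at most $C\sqrt{k\gamma}\,(r+\sqrt\gamma)$. The others contribute at most $Ck\sqrt{f\gamma}=C\sqrt{\omega\gamma}$. These bounds hold for all splits at once.

The final projection does not increase the error, and it bounds the loss on the exceptional event. Rounding the transmitted vectors to $O(\log p)$ bits per coordinate changes the error by $o_P(1)$. Therefore
$$\limsup_p\mathcal R_p(k)\le\gamma\Big(1+C\sqrt k\,(r+\sqrt\gamma)+C\sqrt\omega\Big)^2.$$
Let $\gamma\to0$ and then $\omega\to0$. The result follows from (1) and $\mathcal M_1\sim\gamma$. ∎
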